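# A covering law for time aggregation with limited storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time aggregation lowers the storage needed for sample path-based policy iteration by treating one subset of the states at a time. We determine what this costs in transitions. We consider one policy improvement step for an ergodic average cost Markov decision process with known transition ratios. Its $k$ decisions are announced in an order fixed in advance and cannot be read back. Let $R_s$ be the least number of $s$-state subsets that cover the edges of the transition graph. We show that $O(s)$ words of storage suffice, at the price of a factor $O(R_s\lceil k/s\rceil)$ in the leading term of the number of transitions for small tolerances. The main result is a matching lower bound, graph by graph. Every graph on $n$ vertices has an extension, with four states per vertex and $O(n\log n)$ further states and edges, on which no procedure with $s$ bits improves this factor by more than $O(\log^6 n)$. This holds for $\log_2n\le s\le n$, $k\le n$ and polynomially small tolerances. In this setting, dividing the storage by $N$ costs a factor $N^3$ in the worst case, up to logarithms. Using a partition in place of a cover can cost an unbounded factor.

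*Keywords:* Time aggregation; Policy improvement; Performance potentials; Single sample path; Memory–sample trade-off

## 1. Introduction

Policy iteration for a Markov decision process (MDP) can be run on a single sample path, by estimating performance potentials and using them to compare actions (Cao, 1999). The number of transitions needed for such tasks has been studied instance by instance (Khamaru, Pananjady, Ruan, Wainwright, & Jordan, 2021; Cheikhi & Russo, 2023) and in the worst case (Lee, Ryu, & Aggarwal, 2026; Wang, 2026). The standard tabular estimators keep at least one number per state.

The time aggregation approach of Cao, Ren, Bhatnagar, Fu, and Marcus (2002) needs less. Like the earlier work of Forestier and Varaiya (1978) and Zhang and Ho (1991), it uses the chain embedded in a subset of the states. Cao et al. observed that a fine enough partition meets a given storage limit. They also gave examples in which transitions were saved, and asked when this happens.

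In this paper, we find how far storage can be reduced for a given number of transitions. Suppose that $k$ decisions are to be made with tolerance $\Delta$. With full storage, the leading term of the number of transitions is $O(V/\Delta^2)$, where $V$ is a temporal difference variance defined in Section 3. With storage for $s$ numbers, we obtain

$$O\big(R_s(G)\,\lceil k/s\rceil\,V/\Delta^2\big).\tag{1}$$

Here $G$ is the transition graph, and $R_s(G)$ is the least number of $s$-state subsets such that every edge has both ends in one of them. The algorithm is a form of time aggregation in which the subsets overlap.

Our main result, Proposition 9, says that (1) cannot be improved by more than logarithmic factors. It applies to arbitrary uses of the memory, including hashing and function approximation, and it allows the procedure to choose the actions. Two restrictions should be kept in mind.

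(i) The decisions are announced in an order fixed in advance and cannot be read back. The order may be chosen freely, and the times of the announcements may depend on the data. A table that the procedure can both write and read counts as storage.

(ii) The lower bound holds for every graph $G$, but on an extension of $G$ whose covering number is larger by at most a logarithmic factor. It is a worst-case bound over the systems on that extension, for tolerances that are polynomially small in the number of states.

The work of Mou and Qian (2024) is close to ours on the estimation side. They use temporal differences on a subgraph and Monte Carlo estimates outside it, and their lower bound concerns rarely visited states rather than storage. On the memory side, Dagan and Shamir (2018) proved a trade-off for detecting correlations in which the sample size is inversely proportional to the memory; see Berg, Ordentlich, and Shayevitz (2024) for a survey. In (1), the dependence on memory is determined by the graph, and it can be cubic.

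We borrow several ideas. The estimator has the doubly robust form used in off-policy evaluation (Kallus & Uehara, 2022). Values are made reproducible by the shifted rounding of Saks and Zhou (1999). In the lower bound, we cut the data into blocks, as Dagan and Shamir do, and bound the trace of an information matrix in the manner of Barnes, Han, and Özgür (2020). Dividing a computation into stages according to its outputs is due to Borodin and Cook (1982); see also Abrahamson (1991). What we add is the connection with covers of an arbitrary transition graph, and a construction in which the cost of covering and the cost of making many decisions multiply.

Section 2 shows by an example why a partition is not enough. Section 3 sets up the problem, and Section 4 proves (1). Section 5 constructs the hard systems, and Section 6 proves the lower bound. Section 7 evaluates the bounds for several graphs, and Section 8 lists open questions.

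## 2. An illustrative example

Consider a chain with ten states: $o$, $a$, and four pairs indexed by signs $b,x,y,r\in\{-1,1\}$. From $o$, the chain stays with probability $1/3$, and otherwise makes a trip
$$o\to a\to b\to x\to y\to r\to o.$$
Under the current action at $a$, the sign $b$ is uniform. Under the alternative action, $b=1$ with probability $3/4$. The next three steps have probabilities
$$\frac{1+\alpha bx}{2},\qquad \frac{1+\sigma\theta xy}{2},\qquad \frac{1+\alpha yr}{2},$$
where $0<\alpha,\theta\le 1/2$ are known and the sign $\sigma$ is unknown. The cost is $r$ in the last pair and zero elsewhere. A trip has mean cost $0$ under the current action and $\sigma\alpha^2\theta/2$ under the alternative, so the task is to find $\sigma$.

If one subset contains both the $x$-pair and the $y$-pair, we can average $xy$. By Chebyshev's inequality, $\lceil 10/\theta^2\rceil$ trips give the right answer with probability $0.9$.

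Now cut the state space between these two pairs, and record each trip through one of the two subsets. The embedded states, transition ratios, segment costs and segment lengths reveal at most $(b,x,r)$ or $(b,y,r)$. The first record depends on $\sigma$ only through the sign $xr$, and the second only through $by$. Each of these signs has mean $\sigma\alpha\theta$. The Kullback–Leibler divergence between the two hypotheses is therefore at most $3\alpha^2\theta^2$ per trip. By Pinsker's inequality, a test with a fixed number of trips and error at most $0.1$ needs $0.4/(\alpha\theta)^2$ of them.

The partition thus loses a factor of order $\alpha^{-2}$, which is unbounded. This is related to the gap between Monte Carlo and temporal difference estimates studied by Cheikhi and Russo (2023). It suggests that each transition should lie inside some subset.

## 3. Policy improvement with limited storage

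Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

Let $G$ be a directed graph, containing all loops, on $\mathscr S=\{1,\dots,n\}$, $n\ge2$. Under the current policy, the system is an ergodic Markov chain with transition matrix $P=[p(i,j)]$, where $p(i,j)=0$ unless $(i,j)$ is an edge. The cost vector $f$ does not depend on the actions. Let $\pi$ be the steady-state distribution, $\eta=\pi f$, and $e$ the column vector of ones. The potential $g$ solves
$$(I-P)g=f-\eta e,\qquad g(1)=0.$$

There are $k\ge1$ controllable states. Each such state $a$ has one alternative action, with transition probabilities $p(a,j)\rho_a(j)$. Define the row vector $d_a$ by $d_a(j)=p(a,j)(\rho_a(j)-1)$, so that $d_ae=0$. Policy improvement switches the action at $a$ when
$$\psi_a=d_ag<0.$$

**Assumption 1.** The graph, the costs, the controllable states and the ratios $\rho_a(j)$ are known, and $P$ is unknown. A known number $\tau\ge n$ bounds all $|f(i)|$, all ratios, and all mean passage and return times of $P$.

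A *procedure with $B$ bits* works in steps. In each step, it sees its $B$-bit memory, the current state, the number of decisions announced so far, and fresh random bits. It either announces the next decision, or chooses an action and observes one transition. It then overwrites its memory with any function of what it has seen in that step. The order of the decisions may depend on the known data, but not on the path.

The procedure is *$\Delta$-correct* if, for every admissible system and initial state, each decision with $|\psi_a|\ge\Delta$ is right with probability at least $0.9$. A system is admissible if it satisfies Assumption 1 and Assumption 2 below.

Let $U(j,i)$ be the mean number of visits to $i$, starting from $j$, before the first positive time at which the chain is in state 1. Put
$$Z(j,i)=U(j,i)-\pi(i)\sum_lU(j,l),\qquad z_a=d_aZ.\tag{2}$$
The cycle formula for $\pi$ gives $Z(1,\cdot)=0$. Conditioning on the first step then gives $(I-P)Z=I-e\pi$, so $g=Zf$. It also follows that $I-P$ annihilates the columns of $Z(I-P)-I$, which are therefore constant. Since $d_ae=0$ and $Ze=0$,
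$$z_a(I-P)=d_a,\qquad z_ae=0.\tag{3}$$
These equations determine $z_a$ uniquely. Define
$$D(i,j)=f(i)-\eta+g(j)-g(i),\qquad w_a(i,j)=z_a(i)+1_{\{i=a\}}(\rho_a(j)-1).$$

**Proposition 1.** *For every vector $x$ and every number $y$,*
$$\psi_a=\sum_{i,j}p(i,j)\,w_a(i,j)\,[f(i)-y+x(j)-x(i)].$$

**Proof.** By (3), the terms containing $z_a$ sum to $z_a[f-ye-(I-P)x]=d_ag-d_ax$. The other terms sum to $d_ax$. □

In particular, $w_aD/\pi$ has mean $\psi_a$ on a steady-state transition. Its second moment is
$$V_a=\sum_{i,j}\frac{p(i,j)\,w_a(i,j)^2D(i,j)^2}{\pi(i)}.\tag{4}$$
This is the counterpart, for our problem, of the temporal difference variances in Khamaru et al. (2021) and Cheikhi and Russo (2023).

**Assumption 2.** A known number $V$ satisfies $V_a\le V$ for all controllable $a$.

For $s\ge2$, an *$s$-cover* of $G$ is a family of sets of at most $s$ vertices such that every edge has both ends in one of the sets. Let $R_s(G)$ be the least size of an $s$-cover. The loops give $R_s(G)\ge n/s$. For a set $\Gamma$ of edges, let $E_\Gamma(s)$ be the largest number of its edges that lie inside a set of at most $s$ vertices.

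**Proposition 2.** *For $t\ge s\ge2$, we have $R_s(G)\le16(t/s)^2R_t(G)$ and $E_\Gamma(t)\le16(t/s)^2E_\Gamma(s)$.*

**Proof.** A set of $t$ vertices splits into at most $4t/s$ pieces of size at most $s/2$. Each edge inside the set lies in the union of two pieces. □

## 4. Time aggregation on a cover

We shall estimate the sum in Proposition 1 one subset at a time. The vector $x$ must be the same for all subsets, although there is no room to store it. We therefore estimate its entries again whenever they are needed, and round them so that the same values come out each time.

**Proposition 3.** *Let $0<\varepsilon,\gamma\le1$. From any initial state, each of the numbers $\eta$, $\pi(i)$, $g(i)$, $z_a(i)$ can be estimated within $\varepsilon$, with probability at least $1-\gamma$, using $O(1)$ registers and at most $\tau^C/(\gamma\varepsilon^2)$ transitions on average.*

**Proof.** A passage time $T$ satisfies $T^2\le2\sum_{0\le t<T}(T-t)$, so the Markov property gives $\mathbb ET^2\le2\tau^2$. Hence each of $p(a,j)$, $U(j,i)$ and $1/\pi(i)$ is the mean of an observable variable with second moment at most $2\tau^2$. By the strong Markov property, independent copies can be collected along the path, at a mean cost of at most $2\tau$ transitions each. Chebyshev's inequality proves the claim for these quantities. It follows for $\pi(i)$, because $x\mapsto1/x$ is 1-Lipschitz on $[1,\infty)$.

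By (2), each number in the statement is a sum of at most $\tau^C$ products. Each product consists of a known coefficient and at most three factors of the form $p(a,j)$, $U(j,i)$ or $\pi(i)$, all of modulus at most $\tau$. Estimate the products one at a time, with accuracy $\varepsilon/\tau^C$ and failure probability $\gamma/\tau^C$, and keep a running sum. □

Fix a mesh $\delta>0$ and put $Q=480n^2$. Draw $\xi$ once, uniformly from $\{0,1/Q,\dots,1-1/Q\}$, and write
$$\bar x=\delta\lfloor x/\delta+\xi\rfloor,$$
so that $|\bar x-x|\le\delta$. To *obtain* $\bar x$ means to estimate $x$ within $\delta/Q$ by Proposition 3 and apply this rounding to the estimate. Define $\bar D$ and $\bar w_a$ by substituting $\bar\eta,\bar g,\bar z_a$ in $D$ and $w_a$.

Let $\mathscr S_1,\dots,\mathscr S_R$ be a smallest $s$-cover. Assign each edge to the first subset that contains it. The following algorithm always runs the current policy, and has an integer parameter $M$.

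**Algorithm 1** (time aggregation on a cover).

(i) Draw $\xi$. Split the controllable states, in order, into $\lceil k/s\rceil$ batches of size at most $s$.

(ii) Set $\hat\psi_a=0$ for each $a$ in the next batch. For $l=1,\dots,R$:

- (a) Obtain $\bar\eta$, and obtain $\bar g(i)$ and $\bar\pi(i)$ for $i\in\mathscr S_l$. Set $M_i=\lceil M\bar\pi(i)\rceil$.
- (b) Follow the path until each $i\in\mathscr S_l$ has been left $M_i$ times. Among the first $M_i$ transitions $(i,j)$ out of $i$, use those assigned to $\mathscr S_l$. Accumulate the sum $A_i$ of $\bar D(i,j)$ over them. If $i$ is in the batch, also accumulate the sum $A_i'$ of $(\rho_i(j)-1)\bar D(i,j)$.
- (c) For each $a$ in the batch and each $i\in\mathscr S_l$ in turn, obtain $\bar z_a(i)$ and add $\bar z_a(i)A_i/M_i$ to $\hat\psi_a$. When $i=a$, also add $A_a'/M_a$.

(iii) For each $a$ in the batch, announce a switch if and only if $\hat\psi_a<0$. If a batch remains, return to (ii).

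**Proposition 4.** *Let Assumptions 1 and 2 hold, and let $2\le s\le n$ and $0<\Delta\le1$. With suitable parameters and a time limit, Algorithm 1 is $\Delta$-correct, uses $O(s\log(\tau/\Delta))$ bits, and observes at most*
$$C\,R_s(G)\lceil k/s\rceil\,\frac V{\Delta^2}+\frac{\tau^C}{\Delta}\tag{5}$$
*transitions.*

**Proof.** The quantities $|w_a|$, $|D|$ and $1/\pi(i)$ are at most $\tau^C$, so we may assume $V\le\tau^C$. Take $\delta=\sqrt\Delta/\tau^{C_1}$. For a large enough constant $C_1$, we have $3n\delta^2\le\Delta/4$, $|\bar\pi(i)-\pi(i)|\le\pi(i)/2$, and
$$\sum_{i,j}p(i,j)\,\bar w_a(i,j)^2\bar D(i,j)^2/\pi(i)\le2V+\tau^C\delta^2\le2V+\Delta.$$
Take $M=\lceil320(2V+\Delta)/\Delta^2\rceil$.

First consider an ideal run. It makes all the calls to Proposition 3, but uses the correctly rounded values whatever the calls return. Condition on $\xi$. By the strong Markov property, the successors of the designated visits in (b) are independent, with laws $p(i,\cdot)$. Each edge is assigned exactly once, so Proposition 1 gives
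$$\mathbb E\hat\psi_a=\sum_{i,j}p(i,j)\bar w_a(i,j)\bar D(i,j)=\psi_a+\sum_i[\bar z_a(i)-z_a(i)]\sum_jp(i,j)\bar D(i,j).$$
Since $\sum_jp(i,j)D(i,j)=0$ and $|\bar D-D|\le3\delta$, the bias is at most $3n\delta^2\le\Delta/4$. Since $M_i\ge M\pi(i)/2$, the variance is at most $2(2V+\Delta)/M\le\Delta^2/160$. Thus $|\hat\psi_a-\psi_a|<3\Delta/4$, except with probability $1/40$.

The time needed to leave $i$ a total of $M_i$ times has mean at most $1+\tau+3M/2$ and variance at most $2\tau^2M_i$. The mean of a maximum is at most the largest mean plus the square root of the sum of the variances. As $\sum_iM_i\le3M/2+n$, one execution of (b) takes $O(M+\tau^2)$ transitions on average.

There are at most $\tau^C$ calls to Proposition 3. Choose $\gamma$ so that all of them are accurate, except with probability $1/40$. Together they take at most $\tau^C/\Delta$ transitions on average. The mean length of the ideal run therefore has a bound of the form (5). Set the time limit at 40 times this bound, and announce any remaining decisions arbitrarily when it is reached. The ideal run exceeds the limit with probability at most $1/40$.

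An estimate within $\delta/Q$ of $x$ rounds to $\bar x$, unless $x/\delta+\xi$ is within $1/Q$ of an integer. This excludes at most three values of $\xi$. At most $4n^2$ different numbers $x$ occur, so $\xi$ is excluded with probability at most $1/40$. Outside the four exceptional events, the actual run agrees with the ideal run and decision $a$ is right.

Finally, $O(s)$ numbers are stored at any time. All sums have at most $(\tau/\Delta)^C$ terms, each of modulus at most $(\tau/\Delta)^C$. Fixed-point words of $O(\log(\tau/\Delta))$ bits therefore suffice for the calls, and keep the arithmetic error in $\hat\psi_a$ below $\Delta/4$. An overflow caused by an inaccurate call is treated like the time limit. □

With $s=n$, the leading term in (5) is $O(V/\Delta^2)$. We next show that both of the additional factors are needed, and that they must be multiplied.

## 5. A family of hard systems

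Fix a graph $G$ on $n$ vertices, with $n$ larger than an absolute constant. Fix integers $k$ and $B$ with $1\le k\le n$ and $\log_2n\le B\le n$.

An *extension* of $G$ is a graph formed as follows. Each vertex is replaced by four states, and the states of $i$ are joined to those of $j$ whenever $(i,j)$ is an edge. Then at most $Cn\log n$ further states and edges are added.

We first extract a part of $G$ that is hard to cover. A *source* of an edge set is a vertex at which one of its edges starts.

**Proposition 5.** *There is a set $\Gamma$ of edges of $G$ with $m$ sources, all of the same out-degree $q$, such that $m$ is a power of two, either $m\ge32B$ or $m>n/2$, and*
$$|\Gamma|/E_\Gamma(B)\ge c\,R_B(G)/\log^2n.\tag{6}$$

**Proof.** Let $\Gamma_0$ maximize $|\Gamma|/E_\Gamma(B)$ over the nonempty edge sets, and let $\varrho\ge1$ be the maximum. Build a $B$-cover greedily. Each new set covers at least a fraction $1/\varrho$ of the remaining edges, so $R_B(G)\le1+2\varrho\ln n$.

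Group the sources of $\Gamma_0$ according to the interval $[2^j,2^{j+1})$ that contains their out-degree, and keep the group with the most edges. Trim each out-degree to $q=2^j$. Then trim the number of sources to the largest possible power of two. The resulting set $\Gamma$ has at least $|\Gamma_0|/(4+4\log_2n)$ edges, and $E_\Gamma\le E_{\Gamma_0}$. This proves (6).

Suppose that $m<32B$. Split the sources into $O(1)$ pieces, and all the vertices into $O(n/B)$ pieces, each of size at most $B/2$. This shows that $|\Gamma|/E_\Gamma(B)\le Cn/B$. We may therefore replace $\Gamma$ by the loops at $2^{\lfloor\log_2n\rfloor}>n/2$ vertices, for which the ratio is at least $n/(2B)$. □

Since $|\Gamma|\ge m\ge B/2$, we also have
$$E_\Gamma(B)\ge\lfloor B/2\rfloor.\tag{7}$$

Write $m=2^\kappa$ and label the sources by $\{0,1\}^\kappa$. For $\chi,i\in\{0,1\}^\kappa$, let $H_{\chi i}=(-1)^{\chi\cdot i}$, so that $HH^{\rm T}=mI$. The unknown parameters are signs $\sigma_\chi$ for $\chi\in\{0,1\}^\kappa$, signs $u_i$ for the sources, and signs $v_j$ for the vertices of $G$. Put
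$$h_i=\sum_\chi H_{\chi i}\sigma_\chi,\qquad\alpha=n^{-8},\qquad0<\theta\le n^{-12}.$$

Let $n'$ be the power of two in $[n,2n)$. We use the Beneš network (Beneš, 1964; Leighton, 1992, Section 3.2). It is a directed graph of out-degree at most two, with $O(\log n)$ layers of $n'$ vertices each. Every bijection $\Phi$ from its inputs to its outputs $0,\dots,n'-1$ is realized by vertex-disjoint paths. We shall choose $\Phi$ to match the order of the decisions.

From a state $o$, which serves as state 1, the chain starts the following *trip* with probability $2/3$.

1. It moves to a uniformly chosen state $a$ among $n'$ entry states. Exactly $k$ of these are controllable.
2. A sign $b$ is drawn, uniformly under the current action, and with ratio $1+b/2$ under the alternative. The chain enters input $a$ of copy $b$ of the Beneš network, and follows the chosen path to output $\Phi(a)$.
3. It moves to $(0,\chi(a),b)$, where $\chi(a)$ is the binary expansion of $\Phi(a)\bmod m$. For $l=1,\dots,\kappa$, it moves from $(l-1,\omega,x)$ to $(l,\omega',(-1)^{\omega_l\omega_l'}x)$, where $\omega'$ is $\omega$ with its $l$th coordinate redrawn uniformly. It thus reaches $(\kappa,i,bH_{\chi(a)i})$, with $i$ uniform.
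4. From $(\kappa,i,x')$, it moves to $[i,x]$ with probability $(1+\alpha u_ix'x)/2$.
5. From $[i,x]$, it moves to $\langle j,y\rangle$, for $(i,j)\in\Gamma$, with probability $(1+\theta h_iu_iv_jxy)/(2q)$.
6. From $\langle j,y\rangle$, it moves to a final state $r$ with probability $(1+\alpha v_jyr)/2$, and then to $o$.

Here $x,x',y,r$ are signs. The four states of vertex $i$ are $[i,\pm1]$ and $\langle i,\pm1\rangle$. Those that no trip visits are called *idle*. With the remaining probability $1/3$, the chain moves from $o$ to a uniformly chosen state among $o$ and the idle states. Each idle state leads back to $o$.

The cost is $\beta r$ in final state $r$, and zero elsewhere. All trips have the same length $T_0=O(\log n)$. Including all the edges of both Beneš networks, we obtain an extension $\hat G$ of $G$. The graph $\hat G$, the costs and the ratios depend neither on $\Phi$ nor on the unknown signs.

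**Proposition 6.** *Let $0<V\le1$, $0<\Delta\le n^{-13}\sqrt V$ and $\tau\ge n^{16}$. Set*
$$\theta=\Delta\sqrt{8T_0/V},\qquad\beta=\alpha^{-2}\sqrt{V/(2T_0)}.$$
*Then every system in the family is admissible, and $\psi_a=\Delta\sigma_{\chi(a)}$.*

**Proof.** We have $\theta\le n^{-12}$ and $\beta\le n^{16}$. Under the current policy, the sign carried by a trip is uniform at every step. A cycle from $o$ has length at most $T_0$, and visits any given state with probability at least $1/(3n^2)$. Hence all mean passage and return times are at most $n^3$. The loop at $o$ makes the chain aperiodic. Also $\eta=0$ and $\pi([i,x])\ge1/(3mT_0)$.

First take $\beta=1$. Working backwards from $g(o)=0$ and $g(r)=r$, we find
$$g(\langle j,y\rangle)=\alpha v_jy,\qquad g([i,x])=\alpha\theta h_iu_ix,\qquad g(\kappa,i,x')=\alpha^2\theta h_ix'.$$
The orthogonality of $H$ gives $g(0,\chi,b)=\alpha^2\theta\sigma_\chi b$. The vector $d_a$ has entries $\pm1/4$ at the two successors of $a$, so $\psi_a=\alpha^2\theta\sigma_{\chi(a)}/2$.

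The paths from these two successors reach $o$ at the same time. Thus $\sum_{t\ge0}d_aP^t$ is a finite sum and solves (3). It follows that $z_a$ is one quarter of the difference between the visit probabilities, over the rest of the trip, for $b=1$ and $b=-1$. In particular,
$$|w_a|\le1,\qquad z_a([i,x])=\frac{\alpha H_{\chi(a)i}u_ix}{4m},\qquad|z_a(\langle j,y\rangle)|\le\alpha\theta n.$$

On transitions out of the states $[i,x]$, we have $|D|\le2\alpha$. Their contribution to (4) is at most
$$2m\,(\alpha/4m)^2(2\alpha)^2\,3mT_0=\tfrac32T_0\alpha^4.$$
On every other transition, $|w_aD|\le2\alpha\theta n$. Indeed, $|D|\le2$ out of $\langle j,y\rangle$, $D=0$ out of a final state, and $|D|\le2\alpha\theta n$ elsewhere. There are $O(n\log n)$ states and $1/\pi\le n^3$, so these transitions contribute $O(\alpha^2\theta^2n^6\log n)=o(\alpha^4)$.

Hence $V_a\le2T_0\alpha^4$. Multiplying the costs by $\beta$ gives both claims. □

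Each trip contains at most one decision, and all trips have equal length. One exact improvement step therefore gives an optimal policy for these systems.

## 6. The lower bound

The signs $\sigma$ affect only step 5, where they are masked by $u_iv_j$. We shall show that a procedure with $B$ bits can remove this mask from only about $E_\Gamma(B)$ edges at a time. Step 3 spreads each $\sigma_\chi$ over all the edges, so this limitation applies afresh to every batch of decisions.

From now on, the signs $\sigma,u,v$ are independent and uniform. The next estimate is of the type proved by Latała (1999); we include a short proof.

**Proposition 7.** *Let $A$ be a matrix supported on $\Gamma$ with $\sum A_{ij}^2\le1$, and let $\lambda\ge1$ be an integer. With probability at least $1-4\exp(-\lambda)$,*
$$|u^{\rm T}Av|\le27\sqrt{\lambda+E_\Gamma(2\lambda)}.$$

**Proof.** For a uniform sign vector $\epsilon$ and a nonempty set $\mathscr A$ of sign vectors, the inequality of Talagrand (1988) implies
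$$\mathbb E\exp\big(\operatorname{dist}(\epsilon,\operatorname{conv}\mathscr A)^2/16\big)\le1/\Pr(\mathscr A),$$
where the distance is Euclidean. Let $\mathscr K=\{x:\|x\|_\infty\le1,\ \|x\|_2^2\le\lambda\}$. For a seminorm $\nu$, take $\mathscr A=\{\nu\le2\mathbb E\nu(\epsilon)\}$, which has probability at least $1/2$. Except with probability $2\exp(-\lambda)$, we then have $\epsilon\in\operatorname{conv}\mathscr A+4\mathscr K$, and so
$$\nu(\epsilon)\le2\,\mathbb E\nu(\epsilon)+4\max_{\mathscr K}\nu.\tag{8}$$

Put $\nu_1(v)=\max_{x\in\mathscr K}x^{\rm T}Av$. Given $v$, we have $\mathbb E|u^{\rm T}Av|\le\|Av\|_2\le\nu_1(v)$. Applying (8) to $u$ gives $|u^{\rm T}Av|\le6\nu_1(v)$.

Next, $\mathbb E\nu_1(v)\le\sqrt\lambda\,\mathbb E\|Av\|_2\le\sqrt\lambda$. For $x,y\in\mathscr K$, the Cauchy–Schwarz inequality gives
$$(x^{\rm T}Ay)^2\le\sum_{(i,j)\in\Gamma}x_i^2y_j^2\le E_\Gamma(2\lambda).$$
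The last step holds because $(x_i^2)$ and $(y_j^2)$ are convex combinations of indicators of sets of size at most $\lambda$. Applying (8) to $\nu_1$ now gives $|u^{\rm T}Av|\le12\sqrt\lambda+24\sqrt{E_\Gamma(2\lambda)}$, which implies the claim. □

A trip is determined by its *record* $(a,b,i,j,x,y,r)$. Under the current policy, the record has density
$$(1+\alpha u_iH_{\chi(a)i}bx)(1+\theta h_iu_iv_jxy)(1+\alpha v_jyr)\tag{9}$$
relative to the uniform law, in which $(i,j)$ is uniform on $\Gamma$.

A *block* consists of $L=n^4$ independent records. Let $\mathscr P$ be its law, and $\mathscr P_*$ the uniform law. For a nonempty set $K\subseteq\{0,1\}^\kappa$, let $\mathscr P_K$ be the law obtained by replacing $\sigma_\chi$ with 0 for all $\chi\in K$. A superscript $\varphi$ denotes the law of a function $\varphi$ of the block.

**Proposition 8.** *Let $t=40B$. Let $\mathscr F$ be a fixed family of at most $\exp(t)$ functions of a block, each taking at most $\exp(t)$ values. Then*
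$$\mathbb E\max_{\varphi\in\mathscr F}\operatorname{KL}(\mathscr P^\varphi\,\|\,\mathscr P_K^\varphi)\le CL\theta^2|K|\,\frac{E_\Gamma(B)}{|\Gamma|}\log^3n.$$

**Proof.** Put $h_i^K=\sum_{\chi\in K}H_{\chi i}\sigma_\chi$. Define two vectors indexed by $\Gamma$:
$$\zeta_{ij}=h_i^Ku_iv_j,\qquad Y_{ij}=\sqrt{|\Gamma|/L}\,\sum_{l=1}^Lx_ly_l1_{\{(i_l,j_l)=(i,j)\}}.$$

*Linearization.* Let $\Lambda$ and $\Lambda_K$ be the densities of $\mathscr P$ and $\mathscr P_K$ relative to $\mathscr P_*$. By (9), each is a product of $3L$ factors within $\alpha$ of 1. Any product of at most $3L$ such factors is within $6L\alpha\le1/2$ of 1. Changing the $L$ middle factors one at a time gives
$$\Big|\Lambda-\Lambda_K-\theta\sqrt{L/|\Gamma|}\;\zeta^{\rm T}Y\Big|\le6L^2\alpha\theta|K|.$$

Let $\mu_\varphi=\mathbb E_*[Y\mid\varphi]$ and $F_\varphi=\mathbb E_*[\mu_\varphi\mu_\varphi^{\rm T}]$. The matrix $F_\varphi$ does not depend on the unknown signs. The Kullback–Leibler divergence is at most the chi-square divergence, and $\Lambda_K\ge1/2$. Therefore
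$$\operatorname{KL}(\mathscr P^\varphi\|\mathscr P_K^\varphi)\le2\,\mathbb E_*\big(\mathbb E_*[\Lambda-\Lambda_K\mid\varphi]\big)^2\le\frac{L\theta^2}{|\Gamma|}\big(4\zeta^{\rm T}F_\varphi\zeta+144|K|\big).\tag{10}$$
In the last step we used $L^3\alpha^2|K|\le n^{-3}\le1/|\Gamma|$.

*The spectrum of $F_\varphi$.* Since $\mathbb E_*[YY^{\rm T}]=I$, Jensen's inequality shows that the eigenvalues of $F_\varphi$ lie in $[0,1]$. We have $t|\Gamma|\le L$, and $\cosh x\le1+x^2$ for $|x|\le1$. Hence every unit vector $A$ indexed by $\Gamma$ satisfies
$$\mathbb E_*\exp(\sqrt t\,A^{\rm T}Y)\le(1+t/L)^L\le\exp(t).$$

Consider a value of $\varphi$ with $\mathscr P_*$-probability $p_0>0$, and take $A$ in the direction of the corresponding $\mu_\varphi$. Jensen's inequality, conditional on this value, gives $\sqrt t\,\|\mu_\varphi\|_2\le t+\ln(1/p_0)$. For $y\ge0$, the values with $\ln(1/p_0)>t+y$ have total probability at most $\exp(-y)$. Thus
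$$\operatorname{tr}F_\varphi\le\frac1t\int_0^\infty(2t+y)^2\exp(-y)\,dy\le10t.$$

It follows that $\zeta^{\rm T}F_\varphi\zeta$ is at most the sum of the $\min(10t,|\Gamma|)$ largest squared coordinates of $\zeta$ in a fixed eigenbasis of $F_\varphi$. For each $\varphi$ and each choice of that many basis vectors, take a $1/2$-net of the unit sphere of their span, with at most $5^{10t}$ points. The union $\mathscr N$ of these nets satisfies
$$|\mathscr N|\le\exp(t)(5n^2)^{10t},\qquad\max_\varphi\zeta^{\rm T}F_\varphi\zeta\le4\max_{A\in\mathscr N}(A^{\rm T}\zeta)^2.$$

*Averaging over the signs.* By Hoeffding's inequality, $\max_i(h_i^K)^2\le8|K|\ln n$, except with probability $2n^{-3}$. Fix such a $\sigma$. Apply Proposition 7 to the matrices with entries $A_{ij}h_i^K/\sqrt{8|K|\ln n}$, for $A\in\mathscr N$, with
$$\lambda=\lceil t+10t\ln(5n^2)+2\ln n\rceil\le CB\log n.$$
Proposition 2 and (7) give $\lambda+E_\Gamma(2\lambda)\le CE_\Gamma(B)\log^2n$. By the union bound,
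$$\max_\varphi\zeta^{\rm T}F_\varphi\zeta\le C|K|E_\Gamma(B)\log^3n,$$
except with total probability $6n^{-2}$. On the exceptional event, we use $\zeta^{\rm T}F_\varphi\zeta\le\|\zeta\|_2^2=qm|K|\le n^2|K|$. Taking expectations in (10) completes the proof. □

We can now prove the main result.

**Proposition 9** (lower bound). *Let $G$ be any directed graph with all loops on $n\ge n_0$ vertices, where $n_0$ is an absolute constant. Let $1\le k\le n$ and $\log_2n\le B\le n$. Let $0<V\le1$, $0<\Delta\le n^{-13}\sqrt V$ and $\tau\ge n^{16}$. There is an extension $\hat G$ of $G$, with $k$ controllable states and given costs and ratios, such that every $\Delta$-correct procedure with $B$ bits, as defined in Section 3, observes on average at least*
$$\frac c{\log^6n}\,R_B(G)\,\lceil k/B\rceil\,\frac V{\Delta^2}\tag{11}$$
*transitions on some admissible system.*

**Proof.** Take the family of Section 5, started at $o$, and fix a procedure. Choose $\Phi$ so that the controllable states, in their order of announcement, go to the outputs $0,1,\dots,k-1$. Let $T$ be the mean number of transitions, averaged over the signs. We may assume that $T$ is finite.

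*Choice of a stage.* Suppose first that $\min(k,m)\ge32B$. Form $S=\lfloor k/(32B)\rfloor$ consecutive stages, each of which ends when $32B$ further decisions have been announced. Otherwise, let $S=1$ and let the only stage end with the first decision. In this second case, $k<64B$ by Proposition 5. In both cases, $S\ge c\lceil k/B\rceil$.

Fix a stage whose mean number of transitions is at most $T/S$. Its decisions have distinct indices $\chi(a)$. Let $K$ be the set of these indices. By Proposition 6, the correct decisions of the stage determine $\sigma_K$.

*Simulation by independent records.* From the first visit to $o$ in the stage, we generate the path as follows. At each visit to $o$, draw a record with density (9), together with a separate supply of random bits for the whole cycle. Compute the action that the procedure would choose if the chain moved to the recorded entry $a$. Accept the record with probability $2/3$ if this is the current action, and with probability $\frac23(1+b/2)$ if it is the alternative. On acceptance, run the recorded trip. On rejection, move to $o$ or an idle state, uniformly.

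The acceptance probability is $2/3$ for each entry and either action. Given acceptance, $b$ has the law prescribed by the action. The simulation is therefore exact, and it uses the unknown signs only through the records. Let $\Omega$ denote all the random bits used from the start of the stage, by the procedure and by the simulation. It is independent of the signs.

A *configuration* consists of the memory and the decisions announced so far in the stage. It is frozen when the stage ends. There are at most $2^{33B+1}\le\exp(40B)$ configurations. Let $\mathscr C_0$ be the configuration at the first visit to $o$ from the start of the stage, and let $\mathscr C_l$ be the configuration after $l$ blocks of records. Given $\Omega$ and $\mathscr C_{l-1}$, the configuration $\mathscr C_l$ is a function of block $l$.

*The information available.* Let $\Xi=(\Omega,u,v,(\sigma_\chi)_{\chi\notin K})$, and measure information in nats. Given $\Omega$, the configuration $\mathscr C_0$ is determined by the memory at the start of the stage and the path from there to $o$. There are at most $n^4$ such paths. Hence
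$$I(\sigma_K;\mathscr C_0\mid\Xi)\le B\ln2+4\ln n\le4B.$$
In the first case above, $4B=|K|/8$. In the second case, this information is zero.

The chain rule gives
$$I(\sigma_K;\mathscr C_l\mid\Xi)\le I(\sigma_K;\mathscr C_{l-1}\mid\Xi)+I(\sigma_K;\mathscr C_l\mid\mathscr C_{l-1},\Xi).$$
The last term is at most the mean divergence of the conditional law of $\mathscr C_l$ from any law that depends only on $\mathscr C_{l-1}$ and $\Xi$. We choose the law obtained by drawing block $l$ from $\mathscr P_K$. For fixed $\Omega$, Proposition 8 applies to the family of functions indexed by the possible values of $\mathscr C_{l-1}$. After $J$ blocks, therefore,
$$I(\sigma_K;\mathscr C_J\mid\Xi)\le\frac{|K|}8+CJL\theta^2|K|\frac{E_\Gamma(B)}{|\Gamma|}\log^3n.\tag{12}$$

*The information needed.* Take $J=\lceil(20T/S+1)/L\rceil$. Each record produces at least one transition. By Markov's inequality, the stage ends within $J$ blocks with probability at least $0.95$. Hence each $\sigma_\chi$, $\chi\in K$, can be guessed from $\mathscr C_J$ with error probability at most $0.15$. The binary entropy of $0.15$ is less than $\ln2-1/4$. Fano's inequality and the subadditivity of entropy give
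$$I(\sigma_K;\mathscr C_J\mid\Xi)\ge|K|/4.\tag{13}$$

We have $JL\le20T/S+2L$, $E_\Gamma(B)\le|\Gamma|$ and $L\theta^2\le n^{-20}$. Comparing (12) and (13), we obtain
$$T\ge\frac{c\,S\,|\Gamma|}{\theta^2E_\Gamma(B)\log^3n}.$$
Now (11) follows from (6), $S\ge c\lceil k/B\rceil$ and $\theta^2\le C\Delta^2\log n/V$. Some choice of the signs requires at least the average number of transitions. □

## 7. Examples

We first compare the two bounds at equal storage. The quadrupled graph has a $4s$-cover of size $R_s(G)$, and the added edges can be covered $\lfloor s/2\rfloor$ at a time. By Proposition 2,
$$R_s(\hat G)\le CR_s(G)\log n.$$

Take $V=1$, $\tau=n^{16}$ and $\Delta=n^{-C_2}$, where $C_2$ is a constant large enough that the first term of (5) dominates. For $C\log n\le B\le n$, apply Proposition 4 to $\hat G$, with $s$ of order $B/\log n$. The least worst-case mean number $T^*$ of transitions with $B$ bits then satisfies
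$$\frac c{\log^6n}\le\frac{T^*}{R_B(G)\lceil k/B\rceil\,V/\Delta^2}\le C\log^4n.\tag{14}$$
We call $R_B(G)\lceil k/B\rceil$ the *price* of the storage limit, and write $N=n/B$. The prices below hold on $\hat G$, up to the logarithms in (14).

**Example 1.** If the out-degrees are bounded, as in a queueing network with a fixed number of stations, then $R_B(G)$ is of order $N$. The price is $N$ when $k\le B$, and $N^2$ when $k=n$. Thus, even for sparse systems, $N$ runs of the length that suffices with full storage are in general not enough.

**Example 2.** Let $G$ be a band of width $W\le n$, so that $(i,j)$ is an edge when $|i-j|\le W$. Then $R_B(G)$ is of order $N\lceil W/B\rceil$. The lower bound follows by counting vertices and edges. For the upper bound, cover the band by half-overlapping intervals of length $2\max(W,B)$ and apply Proposition 2. The width has no effect until it exceeds the storage.

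**Example 3.** For the complete graph, $R_B(G)$ is of order $N^2$, so the price is $N^3$ when $k=n$. By Propositions 2 and 4, no graph is worse. One factor $N$ comes from the state that a transition leaves, one from the state that it enters, and one from the state at which the decision is made.

**Example 4.** The numbers of states and edges do not determine the price. The incidence graph of a projective plane has of order $n^{3/2}$ edges and no 4-cycle. Hence $B$ vertices span $O(B^{3/2})$ edges (Kővári, Sós, & Turán, 1954), and $R_B(G)\ge cN^{3/2}$. With $k=1$ and $B$ of order $\sqrt n$, the price is at least $n^{3/4}$. A band of width $\sqrt n$ has the same order of edges, but its price is $n^{1/2}$.

## 8. Conclusions

Time aggregation can reduce the storage of a policy improvement step to a few words. To keep the leading term of the number of transitions under control, we replaced the partition by a cover of the transition graph. The resulting price is the size of the cover times the number of batches of decisions. For small tolerances, and on an extension of any given graph, no procedure that announces its decisions in a fixed order without reading them back does better, apart from logarithmic factors.

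Three questions remain. The factor $\lceil k/B\rceil$ in the lower bound uses the fixed order, and we have not proved it for orders chosen from the data. The term $\tau^C/\Delta$ in (5) is large, and the trade-off at moderate tolerances may be different. Finally, the upper bound covers one improvement step. Repeating it requires a stored current policy, and a table that can be rewritten and read provides additional working memory.
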